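\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{On the optimal spectral gap of multiproposal random walk algorithms for arbitrary target densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider Markov chain Monte Carlo algorithms on $\R^d$ that choose the next state among $K$ random walk candidates. For strongly log-concave targets with condition number $\kappa$, Gaussian increments and reversible selection rules, Pozza and Zanella bounded the spectral gap by a multiple of $\kappa(\log K+\log d)^2/d$. First, we show that none of these three hypotheses is needed. For every target with a Lebesgue density, all increment distributions and every selection rule that preserves the target, the gap is at most $\min\{1,\,2-2(K+1)^{-2/d}\}\leq 4\log(K+1)/d$. The same argument shows that mixing takes at least order $d/\log(K+1)$ iterations, with or without reversibility. Secondly, we show that the bound on the gap is optimal: on a Gaussian target it is attained up to a factor that tends to one as $K\to\infty$, uniformly in $d$. The upper bound follows from a sharp inequality between the information that an accepted increment carries about the current state and the autocorrelation of the Knothe--Rosenblatt coordinates of the target.
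\end{abstract}

\section{Introduction}
A multiproposal Markov chain Monte Carlo (MP-MCMC) algorithm draws $K$ candidates at each iteration and moves to at most one of them \citep{liu2000,tjelmeland2004,calderhead2014}. The target can be evaluated at the candidates simultaneously, so the value of these methods on parallel hardware depends on how their rate of convergence grows with $K$.

\citet{pozza2024} gave an answer that holds for all reversible selection rules. Their main result, Theorem 3 therein, concerns targets $\pi\propto\exp(-U)$ on $\R^d$ with $U$ twice continuously differentiable, $m$-convex and $L$-smooth, and candidates with marginal law $N(x,\sigma^2\I_d)$ given the current state $x$. It states that, for all $\sigma>0$ and $d,K>2$, the transition kernel $P^{(K)}$ satisfies
\begin{equation}\label{eq:PZ}
\Gap(P^{(K)})\leq 4\exp(1.04)\,\frac{L}{m}\,\frac{(\log K+\log d)^2}{d}\,.
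\end{equation}
The proof uses convexity to control the acceptance rate at the mode, and smoothness and Gaussian tails to control linear test functions. The bound is void once $L/m\geq d$, and it does not apply to heavy-tailed, constrained or multimodal targets. It thus leaves open whether many candidates could produce a fast chain on some other class of targets, or in combination with non-Gaussian increments, a nonlinear change of variables or a non-reversible rule.

Here we show that they cannot, and we identify the best possible rate. Our starting point is an inequality for two random vectors with a common density (Theorem \ref{thm:corr}): they can be weakly correlated only if their difference is very informative about each of them. Selecting one of $K+1$ points supplies at most $\log(K+1)$ units of information, and this leads to
\begin{equation}\label{eq:intro}
\Gap(P^{(K)})\leq \gamma_*(d,K)\leq\frac{4\log(K+1)}{d}\,,\qquad \gamma_*(d,K)=\min\big\{1,\;2-2(K+1)^{-2/d}\big\}\,,
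\end{equation}
for \emph{every} target density and \emph{all} increment distributions (Theorem \ref{thm:main}). Under the hypotheses of \eqref{eq:PZ}, this removes the condition number, the term $\log d$ and one power of $\log K$. Without such hypotheses, we know of no earlier bound of order $1/d$ that holds for all densities, even when $K=1$. The inequality also applies to several iterations at once, which bounds the mixing time of non-reversible schemes (Corollary \ref{cor:mixing}). In Section \ref{sec:sharp} we prove a converse: on a Gaussian target there are reversible schemes with gap $\{1-o(1)\}\gamma_*(d,K)$ as $K\to\infty$, however $d$ varies with $K$ (Theorem \ref{thm:sharp}). The proofs are collected in the Appendix.

\section{Multiproposal kernels with random walk candidates}\label{sec:kernels}
We work in the framework of \citet{pozza2024}. Let $Q$ be a Markov kernel from $\R^d$ to $(\R^d)^K$, and let $h_0,\dots,h_K$ be non-negative measurable functions on $(\R^d)^{1+K}$ that sum to one. From the state $x$, the algorithm draws $\by_{1:K}=(y_1,\dots,y_K)\sim Q(x,\cdot)$, sets $y_0=x$, and moves to $y_i$ with probability $h_i(x,\by_{1:K})$. Its transition kernel is
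\begin{equation}\label{eq:kernel}
P^{(K)}(x,A)=\sum_{i=0}^K\int \mathbf{1}_A(y_i)\,h_i(x,\by_{1:K})\,Q(x,d\by_{1:K})\,.
\end{equation}
For a $\pi$-invariant kernel $P$ we set
\begin{equation}\label{eq:gap}
\Gap(P)=\inf_{f}\frac{\int\{f(y)-f(x)\}^2\,\pi(dx)P(x,dy)}{2\Var_\pi(f)}\,,
\end{equation}
where $f$ ranges over the non-constant elements of $L^2(\pi)$. This is the usual (right) spectral gap when $P$ is reversible, and that of the additive reversibilisation of $P$ otherwise. Besides invariance, our upper bounds use two assumptions.

\begin{assumption}\label{ass:target}
The target $\pi$ has a Lebesgue density on $\R^d$, also denoted by $\pi$.
\end{assumption}
\begin{assumption}\label{ass:rw}
There are probability measures $\mu_1,\dots,\mu_K$ on $\R^d$ such that, for all $x$ and $i$, the increment $y_i-x$ has law $\mu_i$ under $Q(x,\cdot)$.
\end{assumption}

The density may vanish, be discontinuous or have no finite moments. The measures $\mu_i$ may be different, asymmetric, singular or heavy-tailed, and they may be tuned with full knowledge of $\pi$. The dependence among the candidates is unrestricted and may vary with $x$.

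\begin{example}[Common schemes]
Assumption \ref{ass:rw} holds for multiple-try Metropolis with random walk candidates and any weight function \citep{liu2000,gagnon2023}, for its antithetic version \citep{craiu2007}, for the star-shaped proposal of \citet{tjelmeland2004} and for the simplicial sampler of \citet{holbrook2023}. It also holds when the candidates update a random block of coordinates, or lie on a fixed grid along a random direction.
\end{example}

\subsection{Dominated kernels}
We call a Markov kernel $P$ on $\R^d$ \emph{$M$-dominated} if there is a probability measure $\mu$ such that
\begin{equation}\label{eq:dom}
P(x,x+A)\leq M\mu(A)\qquad\text{for all $x\in\R^d$ and all Borel sets $A$.}
\end{equation}
Write $\KL(\cdot\,\|\,\cdot)$ for the Kullback--Leibler divergence and $\MI(\cdot\,;\cdot)$ for the mutual information, with natural logarithms. The following elementary facts show that having $K$ random walk candidates is nearly the same as being $K$-dominated.

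\begin{proposition}\label{prop:dom}
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:rw}, $P^{(K)}$ is $(K+1)$-dominated.
\item[(ii)] The composition of an $M$-dominated and an $M'$-dominated kernel is $MM'$-dominated, by the convolution of the two dominating measures.
\item[(iii)] If $P$ is $M$-dominated and $Y\mid X\sim P(X,\cdot)$, then $\MI(X;Y-X)\leq\log M$.
\item[(iv)] Let $P$ satisfy \eqref{eq:dom} and let $\alpha=1-(1-1/M)^K$. Then $\alpha P+(1-\alpha)\mathrm{Id}$ has the form \eqref{eq:kernel}, with $K$ independent increments of law $\mu$.
\end{enumerate}
\end{proposition}

\section{Upper bounds for arbitrary target densities}\label{sec:upper}

\subsection{A general correlation inequality}
For a general target, linear functions need not belong to $L^2(\pi)$, and there is no reason for them to mix slowly when they do. We use instead the coordinates of the Knothe--Rosenblatt map \citep{rosenblatt1952,knothe1957}. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For a density $p$ on $\R^d$, let $p_j(\cdot\mid x_{<j})$ be the conditional density of the $j$-th coordinate given the previous ones, and define $T^p=(T^p_1,\dots,T^p_d)$ by
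\begin{equation}\label{eq:KR}
T^p_j(x)=\Phi^{-1}\Big(\int_{-\infty}^{x_j}p_j(v\mid x_{<j})\,dv\Big)\,.
\end{equation}
If $X\sim p$, then $T_j^p(X)$ is standard normal given $X_{<j}$, and hence $T^p(X)\sim N(0,\I_d)$. In particular, the components of $T=T^\pi$ are centred and orthonormal in $L^2(\pi)$.

\begin{theorem}\label{thm:corr}
Let $\pi$ satisfy Assumption \ref{ass:target} and let $(X,Y)$ be any random pair with $X\sim\pi$ and $Y\sim\pi$. Then
\begin{equation}\label{eq:corr}
\frac1d\sum_{j=1}^dE\{T_j(X)T_j(Y)\}\;\geq\;2\exp\Big\{-\frac{2}{d}\,\MI(X;Y-X)\Big\}-1\,.
\end{equation}
\end{theorem}

Equality holds for the Gaussian autoregression $Y=\rho X+(1-\rho^2)^{1/2}\xi$, with $|\rho|<1$ and $X,\xi$ independent $N(0,\I_d)$ vectors. There $T$ is the identity and $\MI(X;Y-X)=(d/2)\log\{2/(1+\rho)\}$.

The reason for using \eqref{eq:KR} is that it commutes with translations. Given $Z=Y-X$, the conditional laws of $X$ and $Y$ are translates of each other, so their own Knothe--Rosenblatt maps send $X$ and $Y$ to the \emph{same} Gaussian vector $W$. If $Z$ carries little information, both conditional laws are close to $\pi$ in divergence. A transport inequality then places both $T(X)$ and $T(Y)$ close to $W$.

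\begin{remark}[Origin of the tools]
The transport inequality just mentioned, Lemma \ref{lem:transport} below, is a form of the inequality of \citet{talagrand1996}, with the dimensional refinement of \citet{bakry2012}. When $X$ and $Y$ are independent, \eqref{eq:corr} reduces to the entropy power inequality for $Y$ and $-X$, which \citet{rioul2017} proved by means of Knothe--Rosenblatt maps. Theorem \ref{thm:corr} can thus be read as an entropy power inequality for dependent vectors; see \citet{johnson2004} and \citet{madiman2025} for versions based on other measures of dependence. Limiting the effect of a selection step through the information it can carry is a known device in adaptive data analysis \citep{russo2016} and in the theory of evolutionary algorithms \citep{teytaud2006}.
\end{remark}

\subsection{Spectral gap without log-concavity}
Combining Theorem \ref{thm:corr} and Proposition \ref{prop:dom} gives our main result.

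\begin{theorem}\label{thm:main}
Let $d,K\geq1$ and let $P^{(K)}$ be a $\pi$-invariant kernel of the form \eqref{eq:kernel}. Under Assumptions \ref{ass:target} and \ref{ass:rw},
\begin{equation}\label{eq:main}
\Gap(P^{(K)})\leq\gamma_*(d,K)=\min\big\{1,\;2-2(K+1)^{-2/d}\big\}\leq\frac{4\log(K+1)}{d}\,.
\end{equation}
\end{theorem}

No feature of the target enters \eqref{eq:main}. Whatever the density, polynomially many candidates give a gap of order at most $(\log d)/d$, and a gap that stays bounded away from zero requires exponentially many. Neither assumption can be dropped. A Gaussian target supported on a line can be sampled with a gap that does not depend on $d$, and a single candidate drawn from $\pi$ itself gives gap one.

Theorem \ref{thm:main} bounds the gap itself. It bounds the speed-up over a single proposal whenever a lower bound is known for $K=1$. If $\pi\propto\exp(-U)$ on $\R^d$, with $U$ twice continuously differentiable, $m$-convex and $L$-smooth, then \citet[Thm.~1]{andrieu2024} show that the Metropolis kernel $P_{\mathrm{rw}}$ with $N(0,(2Ld)^{-1}\I_d)$ increments satisfies
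\begin{equation}\label{eq:ALPW}
\Gap(P_{\mathrm{rw}})\geq \frac{c_0\,m}{Ld}\,,\qquad c_0=3.6\times10^{-5}\,.
\end{equation}
Dividing \eqref{eq:main} by \eqref{eq:ALPW} gives the following.

\begin{corollary}\label{cor:speedup}
For such targets, every kernel as in Theorem \ref{thm:main} satisfies
\[
\Gap(P^{(K)})\leq \frac{4}{c_0}\,\frac{L}{m}\,\log(K+1)\,\Gap(P_{\mathrm{rw}})\,.
\]
\end{corollary}

The corresponding factor obtained from \eqref{eq:PZ} has order $(L/m)^2(\log K+\log d)^2$. A single power of $\log K$ is what \citet[Sec.~4]{pozza2024} observed numerically for the expected squared jump distance.

\begin{remark}[Reparametrisations]
One may transform the target by a diffeomorphism and run a random walk scheme in the new coordinates, as in transport map MCMC \citep{parno2018}. The transformed target still has a density, and the gap does not depend on the coordinates. Hence \eqref{eq:main} holds for every fixed transformation, however well it is adapted to $\pi$.
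\end{remark}

\begin{remark}[State-dependent step-sizes]
The proof shows that $\Gap(P)\leq 4(\log M)/d$ for any $\pi$-invariant, $M$-dominated $P$. This covers some schemes outside Assumption \ref{ass:rw}. Suppose that $y_i\sim N(x,\sigma_i(x)^2\I_d)$, with arbitrary functions $\sigma_i$ taking values in $[\sigma_-,\sigma_+]\subset(0,\infty)$. Each $\sigma$ in this range satisfies $\sigma\leq s\leq e^{1/d}\sigma$ for some $s=\sigma_+e^{-j/d}$ with integer $0\leq j\leq d\log(\sigma_+/\sigma_-)$, and then $N(0,\sigma^2\I_d)\leq e\,N(0,s^2\I_d)$ as measures. So one can take $M=1+eK\{1+d\log(\sigma_+/\sigma_-)\}$.
\end{remark}

\begin{remark}[Related results]
For $K=1$, the rate $1/d$ goes back to the diffusion limit of \citet{roberts1997} for product targets, and \citet{andrieu2024} give explicit upper and lower bounds on the gap under strong log-concavity. For multiple-try Metropolis with conditionally independent candidates, \citet{caprio2025} prove that passing from $K-1$ to $K$ candidates multiplies the gap by at most $K/(K-1)$, and they obtain convergence bounds on Gaussian targets. \citet{wang2025} use linear test functions to bound the gap of a stereographic multiple-try scheme, with a bound that grows like $K^{2/p}$ under a condition on $p$-th moments. The limit $K\to\infty$ and preconditioned multiproposal schemes are studied by \citet{glattholtz2026} and \citet{carigi2026}. Stereographic, Crank--Nicolson and Langevin candidates do not satisfy Assumption \ref{ass:rw}, and Theorem \ref{thm:main} makes no claim about them.
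\end{remark}

\subsection{Mixing time of non-reversible schemes}
A non-reversible chain can mix in far fewer than $1/\Gap(P)$ iterations, so Theorem \ref{thm:main} alone does not exclude a gain from giving up reversibility. However, $t$ iterations of $P^{(K)}$ form a $(K+1)^t$-dominated kernel, to which Theorem \ref{thm:corr} applies directly. Below, $\|\nu-\nu'\|_{\mathrm{TV}}=\sup_A|\nu(A)-\nu'(A)|$.

\begin{corollary}\label{cor:mixing}
In the setting of Theorem \ref{thm:main}, let $(X_t)_{t\geq0}$ be the stationary chain with kernel $P=P^{(K)}$, and let $\rho_t=2(K+1)^{-2t/d}-1$. For every $t\geq1$,
\begin{equation}\label{eq:mixing}
\frac1d\sum_{j=1}^d\mathrm{Corr}\{T_j(X_0),T_j(X_t)\}\geq\rho_t\,,\qquad
\int\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}\,\pi(dx)\geq\rho_t-\frac{2}{\sqrt d}\,.
\end{equation}
\end{corollary}

Since $\rho_t\geq1/2$ for $t\leq d/\{8\log(K+1)\}$, mixing in high dimension takes at least order $d/\log(K+1)$ iterations. The second bound averages over the starting point, so the slowness is not caused by a small exceptional region of the state space.

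\begin{remark}[Lifted schemes]
Suppose that the candidate increments at each iteration are functions of the indices selected earlier and of auxiliary randomness $\zeta$ independent of $X_0$. This includes schemes with a persistent direction, such as the guided walk of \citet{gustafson1998}. Then $X_t-X_0$ is a function of $\zeta$ and of $t$ indices in $\{0,\dots,K\}$, so $\MI(X_0;X_t-X_0)\leq t\log(K+1)$ by the chain rule. Hence \eqref{eq:mixing} still holds whenever $X_0$ and $X_t$ have law $\pi$, with the conditional law of $X_t$ given $X_0=x$ in place of $P^t(x,\cdot)$.
\end{remark}

\section{A matching lower bound for Gaussian targets}\label{sec:sharp}
The Gaussian autoregression gives equality in Theorem \ref{thm:corr}, but it is not $M$-dominated for any finite $M$. It therefore does not show that Theorem \ref{thm:main} is sharp. For that we need a kernel of the form \eqref{eq:kernel} that is efficient for all test functions, including those supported near the mode or far in the tails.

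\begin{theorem}\label{thm:sharp}
For every $\varepsilon\in(0,1)$ there is $K_0$ such that the following holds for all $K\geq K_0$ and all $d\geq1$. For $\pi=N(0,\I_d)$ there is a $\pi$-reversible kernel of the form \eqref{eq:kernel}, whose $K$ increments are independent draws from a fixed spherically symmetric law, such that
\[
\Gap(P^{(K)})\geq(1-\varepsilon)\,\gamma_*(d,K)\,.
\]
\end{theorem}

Let $G(d,K)$ be the supremum of $\Gap(P^{(K)})$ over all the targets and kernels allowed in Theorem \ref{thm:main}. Theorems \ref{thm:main} and \ref{thm:sharp} give
\begin{equation}\label{eq:limit}
\lim_{K\to\infty}\ \sup_{d\geq1}\ \Big|\frac{G(d,K)}{\gamma_*(d,K)}-1\Big|=0\,.
\end{equation}
In particular, $G(d,K)\sim4(\log K)/d$ when $K\to\infty$ with $\log K=o(d)$, so the constant $4$ in \eqref{eq:main} cannot be lowered. When $K=\lfloor e^{\beta d}\rfloor$ for some $\beta>0$ and $d\to\infty$, the limit of $G(d,K)$ is $\min\{1,2-2e^{-2\beta}\}$. On the exponential scale, $2^{d/2}$ candidates are thus necessary and sufficient to match the gap of independent sampling. For bounded $K$ we do not determine the best constant. The order is still correct: applying \eqref{eq:ALPW} for small $K$ shows that $G(d,K)/\gamma_*(d,K)$ is bounded away from zero over all $d$ and $K$.

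The kernel in Theorem \ref{thm:sharp} has three ingredients. On a shell around $\|x\|^2=d$ we use jumps of a fixed length that change the radius only slightly. A bounded number of short Metropolis steps before and after each jump takes care of the states outside the shell. Finally, Proposition \ref{prop:dom}(iv) turns this composition into a single iteration with $K$ candidates. The construction serves to prove optimality and is not meant as a practical algorithm; its increments are in general not Gaussian.

\appendix
\numberwithin{equation}{section}

\section{Proofs and auxiliary results}

\subsection{Proof of Proposition \ref{prop:dom}}
\begin{proof}
(i) Bounding each $h_i$ by one in \eqref{eq:kernel} gives $P^{(K)}(x,x+A)\leq\delta_0(A)+\sum_{i=1}^K\mu_i(A)$. The measure on the right has mass $K+1$.

(ii) If $P$ and $P'$ satisfy \eqref{eq:dom} with $(M,\mu)$ and $(M',\mu')$, then
\[
PP'(x,x+A)\leq M'\int P(x,x+dz)\,\mu'(A-z)\leq MM'(\mu*\mu')(A)\,.
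\]

(iii) Let $Z=Y-X$ and let $\mathcal L$ denote the law of a random element. The density of $\mathcal L(X,Z)$ with respect to $\mathcal L(X)\otimes\mu$ is at most $M$. Thus
\[
\MI(X;Z)+\KL(\mathcal L(Z)\,\|\,\mu)=\KL(\mathcal L(X,Z)\,\|\,\mathcal L(X)\otimes\mu)\leq\log M\,.
\]

(iv) This is rejection sampling with $K$ trials. Write $P(x,x+dz)=Mw(x,z)\mu(dz)$, with $w$ jointly measurable and $0\leq w\leq1$, so that $\int w(x,z)\mu(dz)=1/M$. For $i\geq1$ set
\[
h_i(x,\by_{1:K})=w(x,y_i-x)\prod_{1\leq j<i}\{1-w(x,y_j-x)\}\,,
\]
and let $h_0=1-\sum_{i\geq1}h_i\geq0$. With independent increments of law $\mu$, the $i$-th term of \eqref{eq:kernel} is $M^{-1}(1-1/M)^{i-1}P(x,A)$. These terms sum to $\alpha P(x,A)$, and the remaining mass stays at $x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:corr}}
We need the dimensional Talagrand inequality for densities with no regularity, so we include a proof.

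\begin{lemma}\label{lem:transport}
Let $p$ and $\pi$ be densities on $\R^d$ and let $X\sim p$. If $\KL(p\,\|\,\pi)$ and $E\|T^\pi(X)\|^2$ are finite, then
\begin{equation}\label{eq:transport}
E\{T^\pi(X)^\top T^p(X)\}\geq d\exp\Big\{\frac{E\|T^\pi(X)\|^2-d}{2d}-\frac{\KL(p\,\|\,\pi)}{d}\Big\}\,.
\end{equation}
\end{lemma}
\begin{proof}
First let $d=1$, and put $V=T^\pi(X)$ and $W=T^p(X)\sim N(0,1)$. The map $T^\pi$ sends $\pi$ to $N(0,1)$. By the data processing inequality, $V$ therefore has a density $f$ with $\KL(f\,\|\,\phi)\leq\KL(p\,\|\,\pi)$. Let $F$ be the distribution function of $V$. Since $V$ is a non-decreasing function of $X$ and has no atoms, $W=\Phi^{-1}(F(V))$ almost surely. It follows that
\[
E\{W\mathbf 1(V>v)\}=\int_{\Phi^{-1}(F(v))}^\infty w\phi(w)\,dw=\phi\{\Phi^{-1}(F(v))\}\,,
\]
with $\phi(\pm\infty)=0$. Now $V=\int\{\mathbf 1(V>v)-\mathbf 1(0>v)\}dv$, $E(W)=0$ and $E|VW|<\infty$. Fubini's theorem, restriction of the integral to $\{f>0\}$ and Jensen's inequality give
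\begin{align*}
E(VW)=\int\phi\{\Phi^{-1}(F(v))\}\,dv
&\geq E\Big\{\frac{\phi(W)}{f(V)}\Big\}
\geq\exp\Big\{E\log\frac{\phi(W)}{\phi(V)}-E\log\frac{f(V)}{\phi(V)}\Big\}\\
&=\exp\Big\{\frac{E(V^2)-1}{2}-\KL(f\,\|\,\phi)\Big\}\,.
\end{align*}
This proves the case $d=1$.

For general $d$, let $k_j=E\,\KL\{p_j(\cdot\mid X_{<j})\,\|\,\pi_j(\cdot\mid X_{<j})\}$, so that $\sum_jk_j=\KL(p\,\|\,\pi)$ by the chain rule. Almost surely, the one-dimensional case applies conditionally on $X_{<j}$. Taking expectations and using Jensen's inequality,
\[
E\{T_j^\pi(X)T^p_j(X)\}\geq\exp\Big[\frac{E\{T^\pi_j(X)^2\}-1}{2}-k_j\Big]\,.
\]
Averaging over $j$ and using the convexity of the exponential once more yields \eqref{eq:transport}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
Let $Z=Y-X$ and $\iota=\MI(X;Z)$. The left-hand side of \eqref{eq:corr} is at least $-1$, so we may assume $\iota<\infty$. Then $X$ has a jointly measurable conditional density $p^z(x)$ given $Z=z$, and $\iota=E\,\KL(p^Z\,\|\,\pi)$. The conditional density of $Y$ given $Z=z$ is $q^z=p^z(\cdot-z)$.

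We first show that
\begin{equation}\label{eq:sameinfo}
E\,\KL(q^Z\,\|\,\pi)=\iota\,,
\end{equation}
without assuming that $\pi$ has finite entropy. The variables $A=\log\pi(X)$ and $A'=\log\pi(Y)$ are almost surely finite and have the same law. Put $\ell=\log p^Z(X)-A$ and $\ell'=\log q^Z(Y)-A'$. Both have an integrable negative part, because $E(e^{-\ell})\leq1$ and $E(e^{-\ell'})\leq1$. Their means are the right- and left-hand sides of \eqref{eq:sameinfo}, and so $\ell$ is integrable. Since $q^Z(Y)=p^Z(X)$, we have $\ell'-\ell=A-A'$, whose negative part is thus integrable. Let $\tau_n$ be the projection of $\R$ onto $[-n,n]$. The variable $\tau_n(A)-\tau_n(A')$ has mean zero, and its positive and negative parts increase to those of $A-A'$ as $n\to\infty$. By monotone convergence, $E(A-A')^+=E(A-A')^-<\infty$, which proves \eqref{eq:sameinfo}.

By \eqref{eq:KR}, $T^{q^z}(x+z)=T^{p^z}(x)$ for $p^z$-almost every $x$. We can therefore define, almost surely,
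\[
W=T^{p^Z}(X)=T^{q^Z}(Y)\,.
\]
Each of $W$, $T(X)$ and $T(Y)$ has law $N(0,\I_d)$. Apply Lemma \ref{lem:transport} conditionally on $Z$, with $p=p^Z$, and take expectations. By Jensen's inequality and $E\|T(X)\|^2=d$,
\[
E\{T(X)^\top W\}\geq d\,E\exp\Big\{\frac{E(\|T(X)\|^2\mid Z)-d}{2d}-\frac{\KL(p^Z\,\|\,\pi)}{d}\Big\}\geq d\,e^{-\iota/d}\,.
\]
The same argument with $p=q^Z$, together with \eqref{eq:sameinfo}, gives $E\{T(Y)^\top W\}\geq de^{-\iota/d}$. Adding the two bounds and applying the Cauchy--Schwarz inequality,
\[
4d^2e^{-2\iota/d}\leq E\|W\|^2\;E\|T(X)+T(Y)\|^2=d\,\big[2d+2E\{T(X)^\top T(Y)\}\big]\,,
\]
which is \eqref{eq:corr}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $X\sim\pi$ and $Y\mid X\sim P^{(K)}(X,\cdot)$. Then $Y\sim\pi$, and $\MI(X;Y-X)\leq\log(K+1)$ by Proposition \ref{prop:dom}(i) and (iii). Take $f=T_j$ in \eqref{eq:gap}, average over $j$ and use Theorem \ref{thm:corr}:
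\[
\Gap(P^{(K)})\leq1-\frac1d\sum_{j=1}^dE\{T_j(X)T_j(Y)\}\leq2-2(K+1)^{-2/d}\,.
\]
Taking $f=\mathbf 1_A$ with $0<\pi(A)<1$ gives $\Gap(P^{(K)})\leq1/\{1-\pi(A)\}$. As $\pi$ has no atoms, we can let $\pi(A)\to0$ to get $\Gap(P^{(K)})\leq1$. The last inequality in \eqref{eq:main} follows from $1-e^{-s}\leq s$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:mixing}}
\begin{proof}
Proposition \ref{prop:dom}(i)--(iii) gives $\MI(X_0;X_t-X_0)\leq t\log(K+1)$, so the first bound follows from Theorem \ref{thm:corr}. For the second, let $C(x,y)=T(x)^\top T(y)/d$ and $\psi=\min(1,C^+)$. Then $0\leq\psi\leq1$ and $\psi\geq C-(C-1)^+$. Also $2dC(x,y)\leq\|T(x)\|^2+\|T(y)\|^2$, and a centred variable $V$ satisfies $E(V^+)\leq\Var(V)^{1/2}/2$. Hence
\[
E\psi(X_0,X_t)\geq\rho_t-E\big(\|T(X_0)\|^2/d-1\big)^+\geq\rho_t-(2d)^{-1/2}\,.
\]
If $X'\sim\pi$ is independent of $X_0$, then $C(X_0,X')$ is centred with variance $1/d$, so $E\psi(X_0,X')\leq(4d)^{-1/2}$. The integral in \eqref{eq:mixing} is at least $E\psi(X_0,X_t)-E\psi(X_0,X')$, and the claim follows.
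\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
In this subsection $\pi=N(0,\I_d)$, and $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ refer to $L^2(\pi)$. Fix $\delta\in(0,1/10]$ and let
\[
J=[(1-\delta)d,(1+\delta)d]\,,\qquad D=\{x\in\R^d:\|x\|^2\in J\}\,.
\]
Let $\nu$ be the $\chi^2_d$ distribution conditioned on $J$. For $\gamma\in(0,1]$ put $a=\gamma d$. The phrase \emph{for large $a$} means for all $(d,\gamma)$ with $a$ above a threshold that depends only on $\delta$. Since $d\geq a$, the dimension is then large too, and we may assume $\pi(D)\geq2/3$.

We use three lemmas. The first provides a kernel for the squared radius, the second extends it to the shell $D$, and the third deals with the complement of $D$.

\begin{lemma}\label{lem:radial}
For large $a$ there is a $\nu$-reversible kernel $R$ on $J$ with $\Gap(R)\geq(1-\delta)\gamma$ such that, for each $u\in J$, the measure $R(u,\cdot)$ is supported in $[u-\delta a,u+\delta a]$ and has a Lebesgue density bounded by $e$.
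\end{lemma}
\begin{proof}
Let $g$ and $F$ be the density and distribution function of $\nu$. On $J$ we have $g(u)\propto u^{d/2-1}e^{-u/2}$, so $g$ is log-concave and $|(\log g)'|\leq1$. The variance of $\nu$ is at most $2d/\pi(D)\leq3d$. By \citet[Prop.~4.1]{bobkov1999}, a log-concave density $g$ on $\R$ with variance $v$ satisfies $g\geq(3v)^{-1/2}\min(F,1-F)$. Hence, in the interior of $J$,
\begin{equation}\label{eq:logit}
\Big(\log\frac{F}{1-F}\Big)'=\frac{g}{F(1-F)}\geq\frac{1}{3\sqrt d}\,.
\end{equation}

For large $a$, we can split $J$ into $N\geq2$ consecutive intervals $H_1,\dots,H_N$ with a common length in $[\sqrt a,2\sqrt a]$. Set $H_0=H_{N+1}=\varnothing$. Let $R_0$ be the kernel that, from a point of $H_k$, chooses $k'\in\{k-1,k+1\}$ uniformly and samples from $\nu$ conditioned on $H_k\cup H_{k'}$. It is the average of the conditional expectations given two partitions of $J$, so it is $\nu$-reversible and positive semi-definite. Its jumps are at most $4\sqrt a$. Its transition density is at most $e$, because every point $u'$ of a block $H_k\cup H_{k'}$ lies in a subinterval of unit length, on which $g\geq g(u')/e$.

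We next bound $\Gap(R_0)$. Let $p_k=\nu(H_k)$ and $F_k=p_1+\dots+p_k$, with $F_0=0$. Let $\beta=1-\exp(-\sqrt\gamma/3)\geq\sqrt\gamma/4$. Integrating \eqref{eq:logit} over $H_k$ gives $F_{k-1}(1-F_k)\leq(1-\beta)F_k(1-F_{k-1})$, which holds trivially when $k\in\{1,N\}$. Thus
\[
p_k=F_k(1-F_{k-1})-F_{k-1}(1-F_k)\geq\beta F_k(1-F_{k-1})\,,
\]
and consequently, for $1\leq k<N$,
\begin{equation}\label{eq:flows}
q_k:=\frac{p_kp_{k+1}}{2(p_k+p_{k+1})}\geq\frac{\min(p_k,p_{k+1})}{4}\geq\frac{\beta}{4}F_k(1-F_k)\,.
\end{equation}
If $f\in L^2(\nu)$ has conditional mean $m_k$ and conditional variance $v_k$ on $H_k$, then
\begin{equation}\label{eq:split}
\langle f,f-R_0f\rangle_\nu=\sum_{k=1}^Np_kv_k+\sum_{k=1}^{N-1}q_k(m_{k+1}-m_k)^2\,,\qquad
\Var_\nu(f)=\sum_{k=1}^Np_kv_k+\Var_p(m)\,.
\end{equation}
The sum involving $q_k$ is the Dirichlet form of a birth and death chain with stationary law $p$ and flow $q_k$ across the edge $\{k,k+1\}$. Let $A\subset\{1,\dots,N\}$, and let $\partial A$ be the set of $k<N$ such that exactly one of $k,k+1$ is in $A$. Any $i\in A$ and $j\notin A$ are separated by such an edge, so $p(A)p(A^c)\leq\sum_{k\in\partial A}F_k(1-F_k)$. By \eqref{eq:flows}, $\sum_{k\in\partial A}q_k\geq\beta p(A)/8$ whenever $p(A)\leq1/2$; that is, the conductance is at least $\beta/8$. The gap of a reversible chain is at least half the square of its conductance \citep{lawler1988}. With \eqref{eq:split}, this gives $\Gap(R_0)\geq\beta^2/128\geq2^{-11}\gamma$.

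Finally, let $R=R_0^{n_0}$ with $n_0=\lceil2^{11}\log(1/\delta)\rceil$. Since $R_0$ is positive semi-definite,
\[
\Gap(R)\geq1-(1-2^{-11}\gamma)^{n_0}\geq1-\delta^\gamma\geq(1-\delta)\gamma\,,
\]
where the last step uses concavity in $\gamma\in[0,1]$. The transition density of $R$ is at most $e$, and its jumps are at most $4n_0\sqrt a\leq\delta a$ for large $a$.
\end{proof}

\begin{lemma}\label{lem:shell}
Let $\gamma'=(1-3\delta)\gamma$. For large $a$ there is a $\pi$-reversible kernel $B$ that is $M_B$-dominated by a spherically symmetric measure, with
\[
M_B=30\sqrt a\,\{1-(1+3\delta)\gamma/2\}^{-d/2}\,,
\]
and such that every centred $f\in L^2(\pi)$ satisfies
\begin{equation}\label{eq:shell}
\langle f,Bf\rangle_\pi\leq(1-\gamma')\|f\|_\pi^2+2\gamma'\|\mathbf 1_{D^c}f\|_\pi^2\,.
\end{equation}
\end{lemma}
\begin{proof}
For $x\notin D$, let $B(x,\cdot)$ be the point mass at $x$. For $x\in D$, put $u=\|x\|^2$, draw $u'\sim R(u,\cdot)$ with $R$ as in Lemma \ref{lem:radial}, and draw the new state $y$ uniformly from
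\[
\{y:\|y\|^2=u',\ \|y-x\|^2=2a\}\,.
\]
On this set the cosine of the angle between $x$ and $y-x$ is $s=(u'-u-2a)/(8au)^{1/2}$, and
\begin{equation}\label{eq:s}
s^2\leq\frac{(2+\delta)^2a}{8(1-\delta)d}\leq\frac{(1+3\delta)\gamma}{2}<1\,.
\end{equation}
The set is therefore a sphere of dimension $d-2$, and $B$ is well defined.

\emph{Domination.} Let $\lambda$ be the uniform law on the centred sphere of radius $\sqrt{2a}$, and fix $x\in D$. Given $s$, the increment $y-x$ has the same conditional law under $B(x,\cdot)$ as under $\lambda$. Under $B(x,\cdot)$, the density of $s$ is at most $e(8au)^{1/2}\leq3e\sqrt{ad}$. Under $\lambda$, it is $b_d(1-s^2)^{(d-3)/2}$ for a normalising constant $b_d$, and $s$ has variance $1/d$. A density bounded by $b_d$ has variance at least $1/(12b_d^2)$, so $b_d\geq(d/12)^{1/2}$. By \eqref{eq:s} and $3e\sqrt{12}<29$, the ratio of the two densities is at most $29M_B/30\leq M_B-1$. Hence $B(x,x+A)\leq(M_B-1)\lambda(A)+\mathbf 1_A(0)$ for all $x\in\R^d$.

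\emph{Reversibility.} Let $x$ have law $\pi$ conditioned on $D$, and write $x=\sqrt u\,\omega$ and $y=\sqrt{u'}\,\omega'$. The pair $(u,u')$ is exchangeable, and $\omega$ is uniform on the unit sphere and independent of it. Given $(u,u',\omega)$, the vector $\omega'$ is uniform among the unit vectors with
\[
\omega^\top\omega'=c\,,\qquad 1-c=\frac{2a-(\sqrt u-\sqrt{u'})^2}{2\sqrt{uu'}}\,.
\]
Given $(u,u')$, the pair $(\omega,\omega')$ thus has the rotation invariant law on pairs with inner product $c$, which is exchangeable. As $c$ is symmetric in $(u,u')$, the pair $(x,y)$ is exchangeable and $B$ is $\pi$-reversible.

\emph{Gap on the shell.} We have $(\sqrt u-\sqrt{u'})^2\leq\delta^2a^2/\{4(1-\delta)d\}\leq\delta a$, so that $(1-2\delta)\gamma\leq1-c\leq(1+2\delta)\gamma$. Since $\gamma\leq1$, this gives $1-|c|\geq(1-2\delta)\gamma$. By the Funk--Hecke formula and Laplace's integral representation \citep[Ch.~2]{atkinson2012}, averaging over $\{\omega':\omega^\top\omega'=c\}$ multiplies the spherical harmonics of degree $k$ by
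\[
\Lambda_k(c)=E\big\{(c+\mathrm i\sqrt{1-c^2}\,\eta)^k\big\}\,,
\]
where $\eta$ is one coordinate of a uniform unit vector in $\R^{d-1}$. Thus $\Lambda_1(c)=c$, while for $k\geq2$
\[
|\Lambda_k(c)|\leq E\{c^2+(1-c^2)\eta^2\}=1-(1-c^2)\frac{d-2}{d-1}\,.
\]
For large $a$, it follows that $|\Lambda_k(c)|\leq1-\gamma'$ for all $k\geq1$.

Let $f$ be square integrable and centred under $\pi$ conditioned on $D$. Write $f(x)=f_0(u)+f_1(u,\omega)$, where $f_1(u,\cdot)$ has mean zero on the sphere, and let $n(u)$ be the $L^2$ norm of $f_1(u,\cdot)$ under the uniform law. Both $\omega$ and $\omega'$ are uniform given $(u,u')$, so the cross terms in $E\{f(x)f(y)\}$ vanish. By the bound on $\Lambda_k$, Lemma \ref{lem:radial} and the Cauchy--Schwarz inequality,
\[
E\{f(x)f(y)\}\leq E\{f_0(u)f_0(u')\}+(1-\gamma')E\{n(u)n(u')\}\leq(1-\gamma')E\{f(x)^2\}\,.
\]
The restriction of $B$ to $D$ therefore has gap at least $\gamma'$. For any $f\in L^2(\pi)$, this says that
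\[
\langle f,f-Bf\rangle_\pi\geq\gamma'\Big\{\|\mathbf 1_Df\|_\pi^2-\frac{1}{\pi(D)}\Big(\int_Df\,d\pi\Big)^2\Big\}\,.
\]
If $f$ is centred under $\pi$, then $(\int_Df\,d\pi)^2=(\int_{D^c}f\,d\pi)^2\leq\pi(D^c)\|\mathbf 1_{D^c}f\|_\pi^2$. Since $\pi(D^c)\leq\pi(D)$, we obtain \eqref{eq:shell}.
\end{proof}

\begin{lemma}\label{lem:escape}
Let $S$ be the Metropolis kernel for $\pi$ with increments uniform on the unit sphere. There are integers $n$ and $d_1$, depending only on $\delta$, such that $\|\mathbf 1_{D^c}S^nf\|_\pi^2\leq\delta\|f\|_\pi^2$ for all $d\geq d_1$ and $f\in L^2(\pi)$.
\end{lemma}
\begin{proof}
Write $r=\|x\|/\sqrt d$. We consider an outer region $\{r^2\geq1+\delta/2\}$, where we set $\theta=\delta/4$, and an inner region $\{r^2\leq1-\delta/2\}$, where we set $\theta=-\delta/4$. Note that $\theta+r^{-2}<1$ in the outer region and $\theta+r^{-2}>1$ in the inner one. Let $V_\theta(x)=\exp(\theta\|x\|^2/2)$, and let $\xi_d$ be $\sqrt d$ times one coordinate of a uniform unit vector in $\R^d$. The proposed change in $\|x\|^2/2$ has the law of $r\xi_d+1/2$, so
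\[
\frac{SV_\theta(x)}{V_\theta(x)}-1=E\psi_\theta(r\xi_d+1/2)\,,\qquad\psi_\theta(v)=\min(1,e^{-v})(e^{\theta v}-1)\,.
\]

We claim that the supremum of this quantity over either region has a negative upper limit as $d\to\infty$. By compactness, it is enough to show that the limit is negative along any sequence in the region with $d\to\infty$ and $r\to r_0\in[0,\infty]$. The variables $\xi_d$ converge weakly to $N(0,1)$ and satisfy $E\exp(t\xi_d)\leq\exp(t^2/2)$ for all $t$. As $|\psi_\theta(v)|\leq e^{|v|}$, we have uniform integrability when $r_0<\infty$. There are three cases.
\begin{enumerate}
\item[(a)] If $0<r_0<\infty$, let $\varphi$ be the density of $N(1/2,r_0^2)$. Since $\varphi(-v)=\exp(-v/r_0^2)\varphi(v)$, the limit is
\[
\int_0^\infty(e^{\theta v}-1)\big\{e^{-v}-e^{-(\theta+r_0^{-2})v}\big\}\varphi(v)\,dv\,.
\]
In both regions the first two factors have opposite signs, so the integral is negative.
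\item[(b)] If $r_0=0$, then $\theta<0$ and the limit is $\psi_\theta(1/2)<0$.
\item[(c)] If $r_0=\infty$, then $0<\theta<1$. The function $\psi_\theta$ is bounded, with limits $-1$ at $-\infty$ and $0$ at $+\infty$, so the limit is $-1/2$.
\end{enumerate}
This proves the claim. Hence there is $\varrho\in(0,1)$, depending only on $\delta$, such that $SV_\theta\leq\varrho V_\theta$ on the corresponding region for all large $d$.

Choose $n$ with $\varrho^{2n}\leq\delta$. Define $V=V_{\delta/4}$ on $\{r>1\}$ and $V=V_{-\delta/4}$ on $\{r\leq1\}$. Each step of $S$ changes $r$ by at most $d^{-1/2}$. For large $d$, a chain started in $D^c$ therefore stays in its region for $2n$ steps, and so $S^{2n}V\leq\delta V$ on $D^c$. Let $f\in L^2(\pi)$ vanish on $D$. Reversibility and the inequality $2|f(x)f(y)|\leq f(x)^2V(y)/V(x)+f(y)^2V(x)/V(y)$ give
\[
\|S^nf\|_\pi^2=\langle f,S^{2n}f\rangle_\pi\leq\int f^2\,\frac{S^{2n}V}{V}\,d\pi\leq\delta\|f\|_\pi^2\,.
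\]
Thus $S^n\mathbf 1_{D^c}$ has operator norm at most $\sqrt\delta$, and so does its adjoint $\mathbf 1_{D^c}S^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\delta=\varepsilon/10$, $\gamma_*=\gamma_*(d,K)$ and $\gamma=\gamma_*/(1+4\delta)$. Since $2(1-e^{-2s})\geq\min(1,s)$ for $s\geq0$, we have $a=\gamma d\geq\min\{d,\log(K+1)\}/2$. So $a$ is large when both $d$ and $K$ are, and we treat this case first.

Let $P=S^nBS^n$, with $B$, $S$ and $n$ as in Lemmas \ref{lem:shell} and \ref{lem:escape}. This kernel is $\pi$-reversible. If $f$ is centred, then so is $S^nf$, and $\|S^nf\|_\pi\leq\|f\|_\pi$. Applying \eqref{eq:shell} to $S^nf$ and then Lemma \ref{lem:escape},
\[
\langle f,Pf\rangle_\pi=\langle S^nf,BS^nf\rangle_\pi\leq(1-\gamma'+2\delta\gamma')\|f\|_\pi^2\,.
\]
Hence $\Gap(P)\geq(1-2\delta)\gamma'\geq(1-5\delta)\gamma$. The kernel $S$ is $2$-dominated by a spherically symmetric measure. By Proposition \ref{prop:dom}(ii), $P$ is $M$-dominated by a spherically symmetric measure, with $M=4^nM_B$. The definition of $\gamma_*$, and the fact that $-\log(1-s)$ has derivative at least one on $[0,1)$, give
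\[
K+1\geq(1-\gamma_*/2)^{-d/2}=\{1-(1+4\delta)\gamma/2\}^{-d/2}\geq e^{\delta a/4}\{1-(1+3\delta)\gamma/2\}^{-d/2}\,.
\]
Therefore $K/M\geq e^{\delta a/4}/(60\cdot4^n\sqrt a)$, which exceeds $\log(1/\delta)$ for large $a$. Proposition \ref{prop:dom}(iv) now provides a $\pi$-reversible kernel $P^{(K)}=\alpha P+(1-\alpha)\mathrm{Id}$ of the required form, with $\alpha\geq1-e^{-K/M}\geq1-\delta$. It satisfies
\[
\Gap(P^{(K)})=\alpha\,\Gap(P)\geq\frac{(1-\delta)(1-5\delta)}{1+4\delta}\,\gamma_*\geq(1-\varepsilon)\gamma_*\,.
\]
This proves the theorem for $d\geq d_0$ and $K\geq K_1$, where $d_0$ and $K_1$ depend only on $\varepsilon$.

It remains to consider $d<d_0$. By \eqref{eq:ALPW} with $m=L=1$, the kernel $(P_{\mathrm{rw}}+\mathrm{Id})/2$ has gap at least $c_0/(2d_0)$. It is reversible, positive semi-definite and $2$-dominated by a spherically symmetric measure. For some $k$ depending only on $\varepsilon$, its $k$-th power thus has gap at least $1-\delta$ and is $2^k$-dominated. If $K\geq2^k\log(1/\delta)$, Proposition \ref{prop:dom}(iv) gives a kernel of the required form with gap at least $(1-\delta)^2\geq(1-\varepsilon)\gamma_*$. We conclude by taking $K_0=\max\{K_1,2^k\log(1/\delta)\}$.
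\end{proof}

\end{document}
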